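# Threshold selection without optimism for scaled soft-thresholding estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In orthogonal regression, soft-thresholding and its scaled versions come with Stein's unbiased risk estimate. The estimate usually becomes biased once the threshold is chosen from the data. The threshold of least angle regression is an exception, with or without Hagiwara's adaptive scaling. We ask which other thresholds are exceptions and how well they can perform. We prove that a measurable threshold rule keeps the estimate unbiased for every scaling if and only if it is a step-up rule, that is, a stopping time when the coefficients are inspected from the smallest upward. The Benjamini–Hochberg threshold is an example. For plain soft-thresholding of $n$ coefficients with unit noise variance, we construct one step-up rule whose risk is within $O(\log^6 n)$ of that of the best step-up rule, at every signal. Under adaptive scaling no such rule exists: the minimax regret of step-up rules is $(4/e+o(1))\,n(\log\log n)^2/\log n$.

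## 1. Introduction

Wavelet denoising estimates a signal by thresholding its coefficients in an orthogonal basis [5]. For soft-thresholding at a fixed level, Stein's lemma [19] gives an unbiased estimate of the risk, and Donoho and Johnstone [6] chose the level by minimizing it. The minimized value is no longer unbiased for the risk of the resulting estimator. Tibshirani and Rosset [21] call its bias the excess optimism and prove that it is non-negative for soft-thresholding. Mikkelsen and Hansen [16] express the bias for piecewise Lipschitz estimators as an integral over the discontinuities.

One data-dependent threshold is known to cause no bias. Step $k$ of least angle regression (LARS) thresholds at the $(k+1)$th largest absolute coefficient, and it has exactly $k$ degrees of freedom [7]. Hagiwara [10] multiplied this estimator by an adaptive scaling that reduces its shrinkage, and derived an unbiased risk estimate. At a fixed threshold the scaled estimator is the non-negative garrote [3, 8, 11]. Hagiwara's estimate is just the fixed-threshold formula with the random threshold substituted.

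This suggests two questions. For which data-dependent thresholds is such a substitution legitimate? Can one of them be tuned to the signal, so that we obtain a nearly optimal estimator together with an exactly unbiased estimate of its risk?

We answer the first question by a characterization: the legitimate thresholds are the step-up rules. The answer to the second depends on the scaling. Without scaling, exact unbiasedness costs at most a power of $\log n$ in risk. With adaptive scaling, its worst-case cost is almost linear in $n$, and we determine this cost including the constant.

Several ideas come from earlier work. Storey, Taylor and Siegmund [20] treated the Benjamini–Hochberg threshold [1] as a stopping time. Our proof of unbiasedness extends the leave-one-out argument of [10]. The characterization has an analogue in auction theory, where a winner must be unable to influence the price [9, 17]. The unimodality of the soft-thresholding risk is due to Mousavi, Maleki and Baraniuk [18]; we need a quantitative version. Lower bounds for stopping rules in a different problem appear in [2]. Pairing polynomial approximation with moment-matching priors is a method from functional estimation [4, 13].

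Section 2 gives the setting. Section 3 defines step-up rules and states the theorems. Section 4 contains examples and Section 5 concludes. The lemmas and proofs are in the appendices.

## 2. Orthogonal regression and scaled soft-thresholding

### 2.1. Setting

We observe $y=\mathbf G\beta+\varepsilon\in\mathbb R^n$, where $\mathbf G$ is an $n\times n$ matrix with $\mathbf G'\mathbf G=n\mathbf I_n$, $\varepsilon\sim N(0,\sigma^2\mathbf I_n)$, and $\sigma$ is known. The normalized least squares estimator $x=\mathbf G'y/(\sigma\sqrt n)$ satisfies
$$x\sim N(\mu,\mathbf I_n),\qquad \mu=\sqrt n\,\beta/\sigma .$$
We make no sparsity assumption. Put $z_i=|x_i|$, with ordered values $z_{(1)}>\dots>z_{(n)}$. Ties have probability zero and are ignored.

### 2.2. Scalings and the risk estimate

A *scaling* is a positive $C^1$ function $\alpha(z,t)$ on $\{z>0,\ 0\le t\le z\}$ such that $\alpha$ and $(z-t)\partial_z\alpha$ are bounded. It defines the thresholding function
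$$\eta(x,t)=\alpha(|x|,t)\,(|x|-t)\operatorname{sign}(x)\quad(|x|>t),\qquad \eta(x,t)=0\quad(|x|\le t).$$
Plain soft-thresholding (ST) has $\alpha=1$. Adaptive scaling (AS) has $\alpha=1+t/z$. The higher-order scalings of [11] are also covered.

Let $\eta_x$ be the derivative in $x$, taken to be $0$ for $|x|\le t$. Stein's risk estimate is
$$U(t)=\sum_{i=1}^nU_i(t),\qquad U_i(t)=(\eta(x_i,t)-x_i)^2-1+2\eta_x(x_i,t).$$
A *rule* is a Borel function $\hat\theta$ of $(z_{(1)},\dots,z_{(n)})$ with values in $[0,\infty)$. Its risk is
$$R(\mu,\hat\theta)=\mathbb E\sum_{i=1}^n(\eta(x_i,\hat\theta)-\mu_i)^2 .$$
Multiplication by $\sigma^2/n$ gives the normalization of [10]. Theorem 1 of that paper says that $\mathbb E\,U(z_{(k+1)})=R(\mu,z_{(k+1)})$ for AS.

## 3. Step-up rules

### 3.1. Step-up rules and their regret

We call $\hat\theta$ a *step-up rule* if, for almost every $t>0$, the event $\{\hat\theta\le t\}$ is determined up to a null set by the censored data $(z_1\wedge t,\dots,z_n\wedge t)$. Such a rule raises the threshold from zero and decides when to stop. It sees the sizes of the removed coefficients, but only the number of the retained ones.

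Constants and the LARS thresholds $z_{(k+1)}$ are step-up rules. We define the regret
$$\operatorname{Reg}(\mu,\hat\theta)=R(\mu,\hat\theta)-\inf_{\theta'\text{ step-up}}R(\mu,\theta').\tag{1}$$
The competitor $\theta'$ may be chosen with knowledge of $\mu$. A subscript ST or AS indicates the scaling.

### 3.2. Notation for theorems and lemmas

Put $L=\log n$. We write $C$ for absolute constants that may change from line to line, and $a_\pm=\max(\pm a,0)$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

Let $r_i(t)=\mathbb E(\eta(x_i,t)-\mu_i)^2$, $S_i(t)=\mathbb P[z_i>t]$ and $f_i=-S_i'$. Their sums over $i$ are $r$, $S$ and $f$. Put $H=f/S$ and $N(t)=\#\{i:z_i>t\}$.

Let $p_j$ be the $\chi^2_{2j+1}$ density, so that $p_j(u)=p_0(u)u^j/(2j-1)!!$. Let $\operatorname{Po}_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and $\lambda_i=\mu_i^2/2$. Then $x_i^2$ has density $\sum_{j\ge0}\operatorname{Po}_j(\lambda_i)p_j$. We define
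$$w_j=\frac1n\sum_{i=1}^n\operatorname{Po}_j(\lambda_i),\qquad \Psi_j(v)=\int_v^\infty\frac{p_j(u)}u\,du-\frac{2p_j(v)}{1+v},$$
$$F(y)=\tfrac12\min(y,1/y),\qquad G(y)=(F(y)-\tfrac14)_+ .$$
Note that $G$ vanishes for $y\ge2$.

Finally, $P_l$ is the Legendre polynomial on $[0,1]$ with $P_l(0)=1$. It satisfies $|P_l|\le1$ there and $\int_0^1P_l^2=1/(2l+1)$. Its coefficients are at most $8^l$ in absolute value.

### 3.3. Definition of two rules

**A rule for ST.** Put $T=\sqrt{2L}$, $h_t=\min(t,1/T)$ and $d=\lceil L\rceil$. Let $K=\sum_{l<d}(2l+1)P_l$ on $(0,1]$ and $K=0$ elsewhere. We estimate $f$ from the left by
$$\hat f(t)=\frac1{h_t}\sum_{i=1}^nK\Big(\frac{t-z_i}{h_t}\Big).$$
Let $\hat\theta_{\rm ST}$ be the smallest multiple $t\in(0,T]$ of $n^{-2}$ such that
$$\sqrt{tN(t)}-\sqrt{\hat f(t)_+}>C_0\sqrt{L^3/h_t},\tag{2}$$
or $T$ if there is none. Here $C_0$ is a sufficiently large absolute constant.

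**A rule for AS.** We use the variable $v=t^2$. Put $m=\lfloor L/(2\log L)\rfloor$ and
$$(M,\delta)=(\lfloor m/2\rfloor,1/m)\ \text{ for }1/m\le v<1,\qquad (M,\delta)=(m,1)\ \text{ for }v\ge1.\tag{3}$$
Lemma 4 provides constants $c_{M,j}$. Lemma 5 provides estimates $\hat w_j$ that use only the observations with $x_i^2<\delta$. Put
$$\hat V(v)=\sum_{j=0}^M\hat w_j\Big\{\Big(1-\frac{j^2}{M^2}\Big)\Psi_j(v)+\frac{c_{M,j}}M\Big\}.$$
Let $\hat\theta_{\rm AS}^2$ be the smallest $v\in[1/m,2\log m]$ with $\hat V(v)\ge-1/(4eM)$, or $2\log m$ if there is none.

Both rules are step-up rules by construction.

### 3.4. Main results

**Theorem 1.** *For a rule $\hat\theta$, the following are equivalent.*

*(i) $\hat\theta$ is a step-up rule.*

*(ii) $\mathbb E\,U(\hat\theta)=R(\mu,\hat\theta)$ for every scaling and every $\mu$.*

*(iii) For AS, $\mathbb E\,U_i(\hat\theta)=\mathbb E(\eta(x_i,\hat\theta)-\mu_i)^2$ for every $i$ and every $\mu$.*

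*The equivalence also holds with ST in place of AS in (iii).*

**Theorem 2.** *For all sufficiently large $n$,*
$$\sup_{\mu\in\mathbb R^n}\operatorname{Reg}_{\rm ST}(\mu,\hat\theta_{\rm ST})\le C\log^6n .$$

**Theorem 3.** *As $n\to\infty$,*
$$\inf_{\hat\theta\text{ step-up}}\ \sup_{\mu\in\mathbb R^n}\operatorname{Reg}_{\rm AS}(\mu,\hat\theta)=\Big(\frac4e+o(1)\Big)\frac{n(\log\log n)^2}{\log n},$$
*and $\hat\theta_{\rm AS}$ attains this asymptotic value. The statement remains true if the competitors in (1) are restricted to constant thresholds, or to the LARS thresholds $z_{(k+1)}$, $0\le k<n$.*

Some comments on these results follow.

- Theorem 1 assumes no regularity of the rule, and the estimator may be discontinuous in $x$. A step-up rule passes through jumps caused by other coordinates, but each component of the estimator remains continuous in its own coordinate.

- Theorem 2 gives a tuned estimator with zero excess optimism that competes with every fixed threshold and every LARS step. The corresponding remainder in [6] is $\sqrt n$ times a power of $\log n$. Jiang and Zhang [12] prove ratio optimality of the Benjamini–Hochberg threshold when the optimal risk is $o(n)$ and not too small. Theorem 2 also covers dense signals, while their result is stronger for risks below $\log^6n$.

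- The gap between Theorems 2 and 3 comes from the slope of the risk curve. For ST the slope is $2(tS(t)-f(t))$, which can be estimated without seeing the retained coefficients. For AS it depends on their sizes. At the relevant thresholds, means beyond about $\sqrt{2\log n/\log\log n}$ can be hidden from the censored data, yet they still affect the slope.

- The least favourable signals in Theorem 3 are dense. The theorem does not contradict the benefit of AS for very sparse signals found in [10].

## 4. Examples

### 4.1. Thresholds used in denoising

Fix $q\in(0,1)$ and put $\xi_k=\bar\Phi^{-1}(qk/2n)$. The Benjamini–Hochberg threshold is the smallest $\xi_k$ with $N(\xi_k)\ge k$, or $\xi_1$ if there is none. It is a step-up rule. By Theorem 1, soft-thresholding at this level satisfies
$$\sum_{i=1}^n\operatorname{Cov}(\eta(x_i,\hat\theta),x_i)=\mathbb E\,N(\hat\theta).$$
Thus its degrees of freedom equal the expected number of rejections, for every $n$, $q$ and $\mu$.

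For $\kappa\ge1$, the threshold $\kappa z_{(\lceil n/2\rceil)}$ is also a step-up rule. This covers the universal threshold with a median estimate of the noise level [5]. The proof that (i) implies (ii) does not use symmetry in the coordinates, so the median may be taken over the finest wavelet level only.

### 4.2. A rule that is unbiased for one scaling

Condition (ii) cannot be reduced to the single scaling AS. For $n\ge3$, let $\hat\theta=z_{(3)}$ if $z_{(1)}^2-z_{(2)}^2>1$, and $\hat\theta=z_{(2)}$ otherwise. This is not a step-up rule.

In the region $x_1>\dots>x_n>0$, the AS estimator jumps across the surface $x_1^2-x_2^2=1$ by
$$(x_2^2-x_3^2)(1/x_1,1/x_2,0,\dots,0).$$
This vector is tangent to the surface, so integration by parts produces no surface term; compare [16, Theorem 2.4]. Hence $U(\hat\theta)$ is unbiased for AS, although its individual terms are not all unbiased. Theorem 3 makes no claim about rules of this kind.

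## 5. Conclusions and open problems

The risk estimate of [10] is unbiased because the LARS threshold is a step-up rule, and only step-up rules have this property for all scalings. For plain soft-thresholding the class contains a rule that is nearly best at every signal. Under adaptive scaling the minimax regret, in the units of the regression problem, is asymptotic to $(4/e)\sigma^2(\log\log n)^2/\log n$.

Our two rules were designed for asymptotic bounds and have not been tested numerically. The exponent 6 in Theorem 2 is not optimized. It remains open whether rules like that of Section 4.2 can beat the rate of Theorem 3, and what replaces step-up rules for non-orthogonal designs.

## Appendix A. Lemmas

**Lemma 1.** *Consider ST or AS, and let $\hat\theta$ be a step-up rule. Put*
$$g_i(t)=\mathbb P[\hat\theta>t\mid z_i>t],\qquad A(t)=\sum_i1\{z_i>t\}\frac{r_i'(t)}{S_i(t)}.$$
*For almost every $t$, $g_i(t)$ is the probability of an event determined by $(z_l\wedge t)_{l\ne i}$, and this event does not depend on $\mu$. Moreover,*
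$$R(\mu,\hat\theta)=n+\sum_i\int_0^\infty r_i'(t)g_i(t)\,dt=n+\mathbb E\int_0^{\hat\theta}A(t)\,dt.\tag{4}$$
*If $\hat\theta\le t_1$ for a constant $t_1$, then*
$$\operatorname{Reg}(\mu,\hat\theta)\le\mathbb E\int_0^{\hat\theta}A_+\,dt+\mathbb E\int_{\hat\theta}^{t_1}A_-\,dt+\sum_i\int_{t_1}^\infty(r_i')_-\,dt.\tag{5}$$

*Proof.* The loss $\ell_i(t)=(\eta(x_i,t)-\mu_i)^2$ is absolutely continuous in $t$ and constant for $t\ge z_i$. Its total variation is at most $C(x_i^2+\mu_i^2)$. Hence $\int|r_i'|\le C(1+\mu_i^2)$, and Fubini's theorem gives
$$\mathbb E\,\ell_i(\hat\theta)=1+\int_0^\infty\mathbb E[1\{\hat\theta>t\}\ell_i'(t)]\,dt .$$
On $\{z_i>t\}$ the $i$th censored value equals $t$. There $1\{\hat\theta>t\}$ coincides with an indicator depending only on the other censored values. This indicator is independent of $x_i$, so its mean is $g_i(t)$.

The integrand above is therefore $g_i(t)r_i'(t)$. Since $\mathbb P[\hat\theta>t,z_i>t]=g_i(t)S_i(t)$, we obtain both forms of (4).

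By (4), every step-up rule has risk at least $n-\mathbb E\int_0^\infty A_-$. Together with $\mathbb EA_-\le\sum_i(r_i')_-$, this gives (5). ∎

**Lemma 2.** *For ST we have $r'(t)=2S(t)(t-H(t))$, and for all $t\ge0$,*
$$0\le\frac{f_i(t)}{S_i(t)}\le t+1,\qquad \frac d{dt}(t-H(t))\ge\frac1{24(1+t)^2},\qquad \int_t^\infty(r_i')_-\le2e^{-t^2/2}.$$

*Proof.* Stein's lemma gives $r_i(t)=\mathbb E\min(z_i^2,t^2)+2S_i(t)-1$, which yields the formula for $r'$.

Let $\psi=\phi/\bar\Phi$. For a standard normal $Z$ we have $1-\psi'(y)=\operatorname{Var}(Z\mid Z>y)$. Since $\psi(0)<1$, it follows that $\psi(t)\le t+1$ for $t\ge0$. The ratio $f_i(t)/\phi(t)=2e^{-\mu_i^2/2}\cosh(\mu_it)$ is non-decreasing, so $f_i/S_i\le\psi$.

Let $a$ run over the $2n$ numbers $\pm|\mu_i|$, with probability weights $\bar\Phi(t-a)/S(t)$. Then $H$ is the weighted mean of $\psi(t-a)$. Differentiation gives
$$1-H'=\operatorname{mean}\{1-\psi'(t-a)\}+\operatorname{variance}\{\psi(t-a)\}.$$
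The terms $a=+|\mu_i|$ carry at least half of the weight. For them, the density of $Z$ given $Z>t-a$ is at most $1+t$, so its variance is at least $1/(12(1+t)^2)$. This proves the second inequality.

In the variable $v=t^2$, the derivative of $r_i$ is
$$\sum_j\operatorname{Po}_j(\lambda_i)\{\mathbb P[\chi^2_{2j+1}>v]-2p_j(v)\}.$$
For $j\ge1$ the bracket equals $\mathbb P[\chi^2_{2j-1}>v]\ge0$. The derivative is thus at least $-2p_0(v)$, and the last inequality follows. ∎

**Lemma 3.** *For AS, in the variable $v=t^2$,*
$$\frac{dr_i}{dv}=2(1+v)\sum_j\operatorname{Po}_j(\lambda_i)\Psi_j(v).\tag{6}$$
*Put $\omega(u)=2p_0(u)/(1+u)^2$ and $\Omega(v)=\int_v^\infty\omega$.*

*(a) We have $\Psi_0=-\Omega\ge-1$, and $0\le\Psi_j\le1/(2j-1)$ for $j\ge1$. Each ratio $\Psi_j/\Omega$ is non-decreasing.*

*(b) The function $e^{v/2}\Omega(v)$ is decreasing, and it is asymptotic to a positive multiple of $v^{-5/2}$ as $v\to\infty$.*

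*(c) As $M\to\infty$, uniformly in $\lambda\ge0$ and $0<v\le2\log M$,*
$$M\sum_j\min(1,j^2/M^2)\operatorname{Po}_j(\lambda)\Psi_j(v)=F(\lambda/M)+o(1).$$

*Proof.* With $u=x_i^2$, the term $U_i$ equals $u-1$ for $u\le v$ and $1+(v^2+2v)/u$ for $u>v$. Differentiating its expectation gives (6).

Using $2p_j'(u)=((2j-1)/u-1)p_j(u)$, we find
$$\Psi_j(v)=\int_v^\infty\omega(u)q_j(u)\,du,\qquad q_j(u)=\frac{ju^{j-1}+(j-1)u^j}{(2j-1)!!}.$$
Here $q_0=-1$ and $q_1=1$, while $q_j$ is positive and increasing for $j\ge2$. The ratio $\Psi_j/\Omega$ is the $\omega$-average of $q_j$ over $(v,\infty)$, so it is non-decreasing. For $j\ge1$ we also have
$$\Psi_j(v)=\frac{\mathbb P[\chi^2_{2j-1}>v]}{2j-1}-\frac{2p_j(v)}{1+v}.\tag{7}$$
Since $\Omega=\Psi_1$, this proves (a).

Part (b) follows by writing $\Omega(v)=\int_0^\infty\omega(v+s)\,ds$, because $e^{u/2}\omega(u)$ is a multiple of $u^{-1/2}(1+u)^{-2}$.

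For (c), note that $M\min(1,j^2/M^2)\Psi_j=F(j/M)\cdot2j\Psi_j$. By (7) and the bound $p_j(v)\le v^{j-1/2}/j!$, we have $2j\Psi_j(v)\to1$ uniformly for $j\ge\sqrt M$ and $v\le2\log M$. For $j<\sqrt M$, we have $F(j/M)\le M^{-1/2}$ and $0\le2j\Psi_j\le2$.

The left side of (c) is therefore $\mathbb EF(J/M)+o(1)$, where $J$ is Poisson with mean $\lambda$. Finally, $s\mapsto F(s^2)$ is 1-Lipschitz and $\mathbb E(\sqrt J-\sqrt\lambda)^2\le1$. Hence $|\mathbb EF(J/M)-F(\lambda/M)|\le M^{-1/2}$. ∎

**Lemma 4.** *(a) Let $\Lambda=M(1+\cosh s)$ with $s>0$. There is a signed measure $\nu$ on $[0,2M]$, of total variation at most $e^{-M(\sinh s-s)}$, such that $\int\operatorname{Po}_j\,d\nu=\operatorname{Po}_j(\Lambda)$ for $0\le j\le M$.*

*(b) There are constants $|c_{M,j}|\le C^M$ such that, as $M\to\infty$,*
$$\sup_{\lambda\ge0}\Big|\sum_{j=0}^Mc_{M,j}\operatorname{Po}_j(\lambda)-G(\lambda/M)\Big|\to0 .$$

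*Proof.* (a) We use an inequality of the type in [15] and include its short proof. For a polynomial $Q$ of degree at most $M$, the function
$$Q\big(M+M(\zeta+\zeta^{-1})/2\big)\,\zeta^{-M}e^{-M-M/\zeta}$$
is analytic for $|\zeta|\ge1$, including infinity. On the unit circle its modulus is $|Q(\lambda)|e^{-\lambda}$ with $\lambda=M(1+\operatorname{Re}\zeta)$. The maximum principle at $\zeta=e^s$ gives
$$|Q(\Lambda)|e^{-\Lambda}\le e^{-M(\sinh s-s)}\max_{0\le\lambda\le2M}|Q(\lambda)|e^{-\lambda}.$$
The Hahn–Banach and Riesz theorems now provide $\nu$.

(b) We use the following theorem of Lubinsky and Saff [14]. If a continuous function on $\mathbb R$ vanishes outside $(-1,1)$, then it is the uniform limit on $\mathbb R$, as $k\to\infty$, of functions $e^{-ks^2}Q_k(s)$, where $Q_k$ is a polynomial of degree at most $k$.

Apply this to $G(2s^2)$ with $k=2M$, take even parts, and substitute $\lambda=2Ms^2$. We obtain polynomials $Q$ of degree at most $M$ with $e^{-\lambda}Q(\lambda)-G(\lambda/M)\to0$ uniformly on $[0,\infty)$. Put $c_{M,j}=Q^{(j)}(0)$.

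The polynomial $Q(2My)$ is bounded by $Ce^{2M}$ on $[0,1]$. Expanding it in the $P_l$ shows that its coefficients $c_{M,j}(2M)^j/j!$ are at most $C^M$ in absolute value. Since $(2M)^j\ge j!$, the bound on $c_{M,j}$ follows. ∎

**Lemma 5.** *For each pair $(M,\delta)$ in (3) and each $j\le M$, there is a function $a_j$ supported on $(0,\delta)$ such that $\hat w_j=n^{-1}\sum_ia_j(x_i^2)$ satisfies*
$$\sup_\mu\mathbb E|\hat w_j-w_j|\le(C/\log L)^M$$
*for all sufficiently large $n$.*

*Proof.* Let $P_{l,j}$ be the coefficient of $y^j$ in $P_l$, and put $Q_j=\sum_{l\le2M}(2l+1)P_{l,j}P_l$. Then $\int_0^1Q_j(y)y^l\,dy=1\{l=j\}$ for $l\le2M$, and $|Q_j|\le C^M$ on $[0,1]$. Define
$$a_j(u)=\frac{(2j-1)!!\;Q_j(u/\delta)}{\delta^{j+1}p_0(u)},\qquad 0<u<\delta .$$
Then
$$\int a_jp_l=\frac{(2j-1)!!}{(2l-1)!!}\,\delta^{l-j}\int_0^1Q_j(y)y^l\,dy .$$
This equals $1\{l=j\}$ for $l\le2M$ and is at most $(C/M)^M$ in absolute value for $l>2M$. The bias of $\hat w_j$ is therefore at most $(C/M)^M$.

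Also $|a_j|\le C^M(M/\delta)^M\le C^Mm^m$ and $\sqrt n\ge L^m$. The standard deviation of $\hat w_j$ is thus at most $C^M(m/L)^m\le(C/\log L)^M$. ∎

## Appendix B. Proofs of the theorems

### Proof of Theorem 1

Put $D_i(t)=(x_i-\mu_i)\eta(x_i,t)-\eta_x(x_i,t)$. Expanding the square shows that, for any rule,
$$\mathbb E(\eta(x_i,\hat\theta)-\mu_i)^2-\mathbb E\,U_i(\hat\theta)=2\,\mathbb ED_i(\hat\theta).$$

**(i) implies (ii) and (iii).** For fixed $t$, the variable $D_i(t)$ has mean zero by Stein's lemma, and it vanishes unless $z_i>t$. On $\{z_i>t\}$, an event $E$ determined by the data censored at $t$ coincides with an event independent of $x_i$. Hence $\mathbb E[1_ED_i(t)]=0$.

Take an unbounded grid of levels at which the step-up property holds, and let $\theta^+$ be the smallest grid point not below $\hat\theta$. For each grid point $t$, the event $\{\theta^+=t\}$ is determined by the data censored at $t$. Summing over $t$ gives $\mathbb ED_i(\theta^+)=0$.

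The function $D_i$ is right-continuous in $t$ and bounded by a constant multiple of $1+|x_i||x_i-\mu_i|$. Letting the mesh tend to zero gives $\mathbb ED_i(\hat\theta)=0$, for every $i$ and every scaling.

**The converses.** Define tempered distributions on $\mathbb R^n$ by
$$\mathcal T_i=\partial_i[\eta(x_i,\hat\theta(x))]-\eta_x(x_i,\hat\theta(x)).$$
As a function of $\mu$, $\mathbb ED_i(\hat\theta)$ is the convolution of $\mathcal T_i$ with the standard Gaussian density. The Fourier transform of that density has no zeros. Thus (ii) gives $\sum_i\mathcal T_i=0$ for every scaling, and (iii) gives $\mathcal T_i=0$ for every $i$.

We work in $\mathcal C=\{x_1>\dots>x_n>0\}$, which suffices by the symmetry of the rule. Fix $a>0$ and $\rho\in C_c^\infty(0,a)$, and put $\Gamma(t)=\int_t^\infty\rho$. We claim that either hypothesis implies
$$\partial_i\Gamma(\hat\theta)=0\quad\text{in }\mathcal C\cap\{x_i>a\}.\tag{8}$$

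Assume (ii), and take a point $x^0$ of this set. Choose $\kappa\in C_c^\infty(a,\infty)$ equal to $1$ near $x_i^0$ and to $0$ near the other coordinates of $x^0$. For small $\epsilon>0$, the function $1+\epsilon\kappa(z)\Gamma(t)/(z-t)$ is a scaling. Subtract the identity $\sum_l\mathcal T_l=0$ for ST from the identity for this scaling. Near $x^0$ the difference reads $\epsilon\,\partial_i\Gamma(\hat\theta)=0$, which proves (8).

Assume instead (iii), and put $\gamma=2$ for AS or $\gamma=1$ for ST. Consider
$$B=\min(x_i,\hat\theta)^\gamma=x_i^\gamma-x_i^{\gamma-1}\eta(x_i,\hat\theta).$$
Since $\mathcal T_i=0$, its weak derivative is $\partial_iB=\gamma x_i^{\gamma-1}1\{x_i\le\hat\theta\}$. For $x_i>a$ we have $\Gamma(\hat\theta)=\Gamma(B^{1/\gamma})$. The function $s\mapsto\Gamma(s^{1/\gamma})$ is smooth and vanishes for $s\ge a^\gamma$, whereas $\partial_iB\ne0$ forces $B=x_i^\gamma>a^\gamma$. The chain rule on almost every line in direction $i$ gives (8).

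Now let $\chi(x,t)=1\{\hat\theta(x)\le t\}$, so that $\Gamma(\hat\theta)=\int\rho(t)\chi(x,t)\,dt$. Since $a$ and $\rho$ were arbitrary, (8) says that $\partial_i\chi=0$ in $\{x\in\mathcal C,\ 0<t<x_i\}$.

For $0\le k\le n$, consider the convex open set $\{x\in\mathcal C,\ x_{k+1}<t<x_k\}$, with $x_0=\infty$ and $x_{n+1}=0$. On it, $\partial_1\chi=\dots=\partial_k\chi=0$. Hence $\chi$ agrees there almost everywhere with a function of $(t,x_{k+1},\dots,x_n)$. The data censored at $t$ determine both $k$ and these coordinates, so Fubini's theorem gives (i). ∎

### Proof of Theorem 2

Write $\hat\theta=\hat\theta_{\rm ST}$ and $B_t=L^3/h_t$.

**Accuracy of the statistic in (2).** The kernel satisfies $|K|\le d^2$, $\int K^2=d^2$, and $\int KQ=Q(0)$ for polynomials $Q$ of degree less than $d$. Fourier inversion gives $|\phi^{(d)}|\le\sqrt{d!}$. By Taylor's formula, for large $n$,
$$|\mathbb E\hat f(t)-f(t)|\le2nd/\sqrt{d!}\le1 .$$
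Since $f/\phi$ is non-decreasing and $th_t\le1$, we have $f\le ef(t)$ on $[t-h_t,t]$. Hence $\operatorname{Var}\hat f(t)\le ed^2f(t)/h_t$.

By Bernstein's inequality, with probability at least $1-4n^{-4}$,
$$|\hat f(t)-f(t)|\le C\big(\sqrt{f(t)B_t}+B_t\big),\qquad |N(t)-S(t)|\le C\big(\sqrt{S(t)L}+L\big).$$
Put $\Delta(t)=\sqrt{tS(t)}-\sqrt{f(t)}$. Since $tL\le B_t$, these bounds show that the left side of (2) is within $C_0\sqrt{B_t}$ of $\Delta(t)$, for a suitable absolute constant $C_0$. Let $E$ be the event that this holds at every grid point. Then $\mathbb P[E]\ge1-1/n$.

**The stopping point.** Let $t^*$ be the zero of the increasing function $t-H(t)$ in $[0,T]$, or $T$ if there is none. By Lemma 2,
$$|t-H(t)|\ge|t-t^*|/(CL),\qquad0\le t\le T.\tag{9}$$
On $E$, condition (2) implies $\Delta(t)>0$, so $\hat\theta\ge t^*$.

Also on $E$, every grid point $t\in(t^*,\hat\theta)$ has $H(t)<t$ and $0<\Delta(t)\le2C_0\sqrt{B_t}$. At such a point,
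$$S\,(t-H)^2=\Delta^2(\sqrt t+\sqrt H)^2\le CtB_t\le CL^4 .$$
With (9) this gives
$$r'(t)\le CL^5/(t-t^*).\tag{10}$$
Since $|r''|\le CnT$ and the mesh is $n^{-2}$, inequality (10) extends to all $t\in[t^*+1/n,\hat\theta)$.

**The regret.** Apply (5) with $t_1=T$. Its last term is at most $2$ by Lemma 2. That lemma also gives $|A|\le CnT$ and $\operatorname{Var}A\le CLS$. The interval $|t-t^*|\le1/n$ therefore contributes at most $CT$.

Outside this interval we use
$$A_\pm\le2(r')_\pm+(|A-r'|-|r'|)_+ .$$
Since $\mathbb EA=r'$, the last term has expectation at most
$$\frac{\operatorname{Var}A}{4|r'|}\le\frac{CL}{|t-H(t)|}\le\frac{CL^2}{|t-t^*|},$$
and it contributes at most $CL^3$. On $E$, we have $(r')_-=0$ on $(\hat\theta,T)$, and $(r')_+$ contributes at most $CL^6$ by (10). The complement of $E$ contributes at most $CT^2$. ∎

### Proof of Theorem 3

We use the variable $v=t^2$ throughout. Formulas (4) and (5) keep their form under this substitution. It suffices to prove the upper bound against all step-up rules, and the lower bound against each of the two smaller classes of competitors.

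**Upper bound.** Let $m$ be as in Section 3.3. Put $\bar v=2\log m$, $\tau=\hat\theta_{\rm AS}^2$ and $\Psi=\sum_jw_j\Psi_j$. All error terms below are uniform in $\mu$.

For $v\le\bar v$, the summands of $A$ are bounded by $2(1+v)/\mathbb P[\chi_1^2>v]\le m^2$. Hence $\mathbb E|A-\mathbb EA|\le m^2\sqrt n$. By Lemma 3, the last term of (5) is at most $n\int_{\bar v}^\infty2(1+v)\Omega\,dv=o(n/m)$. Therefore
$$\frac1n\operatorname{Reg}_{\rm AS}(\mu,\hat\theta_{\rm AS})\le\mathbb E[I_1+I_2]+o(1/m),\tag{11}$$
where
$$I_1=\int_0^\tau2(1+v)\Psi_+\,dv,\qquad I_2=\int_\tau^{\bar v}2(1+v)\Psi_-\,dv .$$
Since $\Psi/\Omega$ is non-decreasing, at most one of $I_1$ and $I_2$ is non-zero. By Lemma 3(b), this monotonicity also gives
$$\Psi_-(v)\le\Psi_-(\tau)e^{-(v-\tau)/2},\qquad v\ge\tau.\tag{12}$$

For each of the two stages in (3), define
$$V(v)=\sum_{j\le M}\Big(1-\frac{j^2}{M^2}\Big)w_j\Psi_j(v)+\frac1{nM}\sum_iG(\lambda_i/M).$$
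The last term is a non-negative constant, so $V/\Omega$ is non-decreasing. Since $0\le F-G\le1/4$, Lemma 3(c) gives
$$-o(1/m)\le\Psi-V\le\frac1{4M}+o(1/m)\tag{13}$$
throughout the stage.

By Lemmas 4(b) and 5, the sum $\sum_{j\le M}(1+|c_{M,j}|)|\hat w_j-w_j|$ has mean at most $m^{-4}$ for large $n$. Outside an event of probability $2m^{-2}$, we thus have $\hat V=V+o(1/m)$ uniformly in both stages. The exceptional event contributes $o(1/m)$ to (11), because $|\Psi|\le1$. We now work outside it.

The interval $(0,1/m)$ contributes $O(1/m)$ to $I_1$. On $[1/m,\tau\wedge1)$ the rule has not stopped, so (13) gives $\Psi\le C/m$, and this interval also contributes $O(1/m)$. If $\tau<1$, the stopping condition gives $\Psi_-(\tau)\le C/m$, so $I_2=O(1/m)$ by (12).

Suppose that $\tau\ge1$, and put $b=1/(4m)$. If $\tau=\bar v$, then $I_2=0$. Otherwise, the stopping condition and (13) give $\Psi_-(\tau)\le(1+o(1))b/e$. By (12),
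$$I_2\le2(1+\bar v)\,(2/e+o(1))\,b .$$
If $\tau>1$, then $\hat V<-b/e$ on $[1,\tau)$, so $V(\tau)\le-(1-o(1))b/e$ by continuity. The monotonicity of $V/\Omega$ and Lemma 3(b) give $V(\tau-s)\le V(\tau)e^{s/2}$. Hence, by (13),
$$\Psi(\tau-s)\le b\{1+o(1)-(1-o(1))e^{s/2-1}\},\qquad 0\le s\le\tau-1 .$$
Since $\int_0^\infty(1-e^{s/2-1})_+\,ds=2/e$, the bound obtained for $I_2$ also holds for $I_1$.

Only one of the two integrals is non-zero, so (11) is at most
$$(1+o(1))\frac{2\log m}{em}=\Big(\frac4e+o(1)\Big)\frac{(\log L)^2}L .$$

**Lower bound: two priors.** Fix $\epsilon\in(0,1/4)$, and now put
$$m=\lceil(\tfrac12+\epsilon)L/\log L\rceil,\qquad\Lambda=(2+\epsilon)m,\qquad b=\frac{1-2\epsilon}{2\Lambda},\qquad\bar v=2\log m .$$
Take $\nu=\nu_+-\nu_-$ from Lemma 4(a) with $M=m$. Its total variation is exponentially small in $m$. Writing $\delta_\lambda$ for the point mass at $\lambda$, define
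$$\pi_0=\epsilon\delta_0+(1-2\epsilon)\nu_++\rho_0\delta_n,\qquad \pi_1=\epsilon\delta_0+(1-2\epsilon)(\delta_\Lambda+\nu_-)+\rho_1\delta_n .$$
Here $\rho_0\to1-\epsilon$ and $\rho_1\to\epsilon$ are chosen to make the total masses one. Under prior $h\in\{0,1\}$, the $\lambda_i$ are independent with law $\pi_h$, and $\mu_i=\sqrt{2\lambda_i}$.

We first show that the data censored at $\bar v$ cannot distinguish the priors. Under either prior, the marginal density of $x_i^2$ is at least $\epsilon p_0$. The weights $\int\operatorname{Po}_j\,d\pi_h$ agree for $j\le m$, apart from the contribution of $\delta_n$. Since $p_j(u)\le p_0(u)u^j/j!$, the two densities differ on $(0,\bar v)$ by at most $\zeta p_0$, where
$$\zeta=\frac{2\bar v^{\,m}}{m!}+e^{\bar v}\sum_{j\le m}\operatorname{Po}_j(n)=n^{-1/2-\epsilon+o(1)}.$$
The two laws of $x_i^2\wedge\bar v$ have atoms at $\bar v$ of mass at least $\epsilon/2$, and these masses differ by at most $\zeta$. Their $\chi^2$ divergence is therefore at most $3\zeta^2/\epsilon=o(1/n)$. The total variation distance between the product laws tends to zero.

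Let $\hat\theta$ be any step-up rule, and let $g_{i,h}$ be the average under prior $h$ of the function $g_i$ in Lemma 1. That lemma now gives
$$|g_{i,0}(v)-g_{i,1}(v)|=o(1)\quad\text{for almost every }v\le\bar v,\tag{14}$$
uniformly in $i$, $v$ and the rule.

**Lower bound against constant thresholds.** Put $\Psi^h=\sum_j\Psi_j\int\operatorname{Po}_j\,d\pi_h$. By Lemma 3(a), $\Psi^h$ changes sign at most once, from negative to positive. The infimum of the average risk over constant thresholds is thus
$$R_h^*=n-n\int_0^\infty2(1+v)\Psi^h_-\,dv .$$
In (4), $r_i'$ depends only on $\mu_i$, and $g_i$ depends only on the other means. The average risk of $\hat\theta$ under prior $h$ therefore exceeds $R_h^*$ by
$$\mathcal E_h=\sum_i\int_0^\infty2(1+v)\{\Psi^h_+g_{i,h}+\Psi^h_-(1-g_{i,h})\}\,dv.\tag{15}$$
The mean of an infimum is at most the infimum of the means. Hence the maximal regret against constant thresholds is at least $\max(\mathcal E_0,\mathcal E_1)$.

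The Poisson laws with means $\Lambda$ and $n$ give exponentially small mass to $\{0,\dots,m\}$. By Lemma 3(a) and (c), uniformly for $v\le\bar v$,
$$\Psi^0=-\epsilon\Omega+o(b),\qquad\Psi^1=b-\epsilon\Omega+o(b).$$
Define $v_0$ by $\epsilon\Omega(v_0)=b$. Lemma 3(b) gives $v_0\sim2\log m$ and $\bar v-v_0\to\infty$. For fixed $s_1$, it also gives, uniformly in $0\le s\le s_1$,
$$\Psi^0(v_0+s)=-b\,e^{-s/2}+o(b),\qquad\Psi^1(v_0+s)=b(1-e^{-s/2})+o(b).$$
Restrict (15) to this interval and use (14). We obtain
$$(1-e^{-1})\mathcal E_0+e^{-1}\mathcal E_1\ge2nv_0b\Big(\int_0^{s_1}\min\{(1-e^{-1})e^{-s/2},\,e^{-1}(1-e^{-s/2})\}\,ds-o(1)\Big).$$
The two functions in the minimum cross at $s=2$. As $s_1\to\infty$, the integral tends to $2e^{-2}+2(1-e^{-1})e^{-1}=2/e$. Moreover,
$$2v_0b\sim\frac{2(1-2\epsilon)}{(2+\epsilon)(\frac12+\epsilon)}\cdot\frac{(\log L)^2}L .$$
Letting $n\to\infty$, then $s_1\to\infty$ and $\epsilon\to0$, gives the constant $4/e$.

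**Lower bound against LARS thresholds.** It suffices to find, for each prior, a deterministic $k$ such that (15) is $o(n/m)$ for the rule $z_{(k+1)}$.

Let $v_1$ be the point where $\Psi^h$ changes sign, or $\bar v$ if there is no such point below $\bar v$. Then $v_1\ge v_0-1$ for large $n$. Let $\bar S(v)$ be the marginal probability that $x_i^2>v$, and take $k=\lfloor n\bar S(v_1)\rfloor<n$. For this rule,
$$g_{i,h}(v)=\mathbb P[\operatorname{Bin}(n-1,\bar S(v))\ge k].$$
The marginal density is at least $\epsilon p_0\ge m^{-2}$ on $(0,\bar v+1]$. Thus $|v-v_1|\ge m^{-2}$ implies $|\bar S(v)-\bar S(v_1)|\ge m^{-4}$. For such $v$, Hoeffding's inequality gives
$$|g_{i,h}(v)-1\{v<v_1\}|\le e^{-\sqrt n}.$$
Recall that $|\Psi^h|\le1$, $\Psi^h\ge-\Omega$, and $\int|r_i'|\le C(1+\mu_i^2)\le Cn$. Hence (15) for this rule is at most
$$Cn\bar v\,m^{-2}+Cn^2e^{-\sqrt n}+n\int_{\bar v}^\infty2(1+v)\Omega(v)\,dv=o(n/m).$$
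This completes the proof. ∎
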